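\documentclass[letterpaper, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\mc}{\mathcal}
\newcommand{\LDS}{\mathcal{LDS}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}

\begin{document}

\title{An Exact Speed Limit for Timescale Modulation\\ in Linear-Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
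\maketitle

\begin{abstract}
The $\tau$-LTN family deforms a linear-threshold network (LTN) between a fast projected system and a slow hard-selector system. Under Lyapunov diagonal stability (LDS), all of its members are known to converge to the same equilibrium. We ask whether convergence survives when $\tau$ varies in time, and we give an exact answer for periodic, piecewise continuous signals. Such a signal leaves every LDS network with leak rates at least $d$ globally exponentially stable on its state space if and only if $\tau$ never decreases faster than at rate $d$. Increases may be arbitrarily abrupt. Any violation, however brief, sustains an oscillation in some LDS network, whose size may depend on the signal. For every rate above $d$, we also construct a signal within that rate and a two-population LDS network with an attracting oscillation. Consequently, the family need not have a common Lyapunov function. Finally, weak coupling cannot replace the speed limit: with unit leaks, switching between two values of $\tau$ sustains oscillations in suitable large networks whose synaptic matrices have arbitrarily small spectral norm.
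\end{abstract}

\section{Introduction}
Models of recurrent neural activity are usually analyzed with frozen parameters, although cortical circuits adjust their gain continually~\cite{FC}. The distinction matters, because switching among stable systems can produce an unstable one~\cite{DL}.

For the \emph{linear-threshold network} (LTN)~\cite{NC}, the frozen theory under \emph{Lyapunov diagonal stability} (LDS) is now well understood. Retnaraj, Betteti, Davydov, Bullo, and Cort\'es~\cite{source} embedded each LTN in a family indexed by a timescale $\tau>0$, whose members share their equilibria. They proved that the limits $\tau\to0^+$ and $\tau\to\infty$ are globally stable under LDS. The two proofs use different Lyapunov functions, and their simulations show each function failing near the opposite limit. Subsequently, \cite{RBBC} proved global exponential stability of every member, as a case of a theorem on firing-rate networks. The family is thus a continuum of globally stable systems with one equilibrium. We ask what happens when a network moves through this family while it runs. To our knowledge, this question has not been posed before.

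Bounds on the logarithmic rate of a time-varying gain are classical sufficient conditions in absolute stability~\cite{FZ,NT}, where the permitted rate is tied to the linear part of the loop. Our condition is of this general kind, but it involves only the leak, and it is necessary for each individual periodic signal. For equal leaks, the $\tau$-LTN is the safe monotone flow~\cite{AC} on a box, with barrier gain proportional to $1/\tau$. Online tuning of barrier gains has been studied with regard to safety and feasibility~\cite{PP}.

\textbf{Contributions:} Let $d_{\min}$ be the smallest leak rate.
\begin{enumerate}[(i)]
\item We prove that LDS networks remain globally exponentially stable on their state space whenever $\tau$ stays in a compact subset of $(0,\infty)$ and decreases no faster than at rate $d_{\min}$.
\item For every periodic, piecewise continuous $\tau$ that violates this limit, we construct an LDS network with the given $d_{\min}$ and a nonconstant periodic solution.
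\item We show that the constant $d_{\min}$ is already sharp for two populations, with an attracting oscillation, and deduce that LDS does not yield a common Lyapunov function.
\item We construct networks with unit leaks and synaptic matrices of arbitrarily small spectral norm that oscillate under a two-valued $\tau$.
\end{enumerate}
Item (i) builds on the constant-$\tau$ energy of~\cite{RBBC}. The constructions in (ii)--(iv) are the main part of the work. Section~II collects preliminaries, and Section~III states the problem and its solution. Sections~IV to~VII prove (i) to (iv) in turn. Section~VIII discusses the results, and Section~IX concludes.

\section{Preliminaries}
\subsection{Notation}
We write $(a)_+=\max(a,0)$, $(a)_-=(-a)_+$, and $[a]_0^1=\min((a)_+,1)$, elementwise for vectors. The median of three numbers is $\med$, the all-ones vector is $\mathbf 1$, the coordinate vectors are $e_j$, and $\bar y$ is the average of the entries of $y$. The positive diagonal matrices form the set $\mathbb D^n_+$. For a $2\pi$-periodic function $b$, let $\hat b_k=\frac1{2\pi}\int_0^{2\pi}b(t)\e^{-\ii kt}\dd t$.

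We write $A\in\LDS$ if there are $\Lambda=\diag(\lambda_i)\in\mathbb D_+^n$ and $\mu>0$ such that
\begin{equation}\label{eq:lds}
z^\top\Lambda Az\le-\mu\|z\|_\Lambda^2\quad\text{for all }z\in\R^n,
\end{equation}
where $\|z\|_\Lambda^2=z^\top\Lambda z$. Matrix norms are the induced ones.

\subsection{The $\tau$-LTN family}
A \emph{network} consists of a leak matrix $D=\diag(d_i)\in\mathbb D_+^n$, a synaptic matrix $W\in\R^{n\times n}$, and an input $u\in\R^n$. Put $A=W-D$, $g(x)=Ax+u$, and $d_{\min}=\min_id_i$. The network is LDS if $A\in\LDS$. Its state space is $\X=\prod_i[0,1/d_i]$. The family of~\cite{source} has the vector fields
\[
f_\tau(x)=\tfrac1\tau\big(-Dx+[Dx+\tau g(x)]_0^1\big),\qquad\tau>0.
\]
We call $Dx+\tau g(x)$ the \emph{preactivation}. The usual LTN is $\tau=1$. In coordinates,
\begin{equation}\label{eq:med}
f_{\tau,i}(x)=\med\Big\{-\frac{d_ix_i}{\tau},\ g_i(x),\ \frac{1-d_ix_i}{\tau}\Big\}.
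\end{equation}
At interior points of $\X$ where no $g_i$ vanishes, the fast limit has the vector field $g$. The slow limit has the field $F_\infty=\lim_{\tau\to\infty}\tau f_\tau$, whose $i$th entry is $1-d_ix_i$ if $g_i>0$ and $-d_ix_i$ if $g_i<0$.

Under LDS, all $f_\tau$ have the same unique zero $x^\star\in\X$~\cite[Proposition IV.3]{source}. It satisfies $d_ix_i^\star=1$ if $g_i(x^\star)>0$, and $x_i^\star=0$ if $g_i(x^\star)<0$. Hence
\begin{equation}\label{eq:psi}
\psi(x):=-g(x^\star)^\top\Lambda(x-x^\star)\ge0\quad\text{on }\X.
\end{equation}

\section{Problem setup}
\begin{definition}[Modulations]
A \emph{modulation} is a function $\tau:\R\to(0,\infty)$ with finitely many discontinuities on bounded intervals and with positive, finite one-sided limits. By convention, its value at a jump is the larger of these limits. It is \emph{$\gamma$-admissible} if $t\mapsto\tau(t)+\gamma t$ is nondecreasing.
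\end{definition}

For differentiable $\tau$, admissibility means $\dot\tau\ge-\gamma$. The modulated network is
\begin{equation}\label{eq:M}\tag{M-LTN}
\dot x=f_{\tau(t)}(x).
\end{equation}
Its field is Lipschitz in $x$, locally uniformly in $t$, so absolutely continuous solutions exist and are unique. Since $\tau\dot x_i+d_ix_i\in[0,1]$, variation of constants shows that $\X$ is forward invariant and contains every periodic solution. Under LDS, $x^\star$ is an equilibrium for every modulation. We call it \emph{globally exponentially stable} (GES) if there are $C,\rho>0$ with
\[
\|x(t)-x^\star\|\le C\e^{-\rho(t-t_0)}\|x(t_0)-x^\star\|
\]
for all $t\ge t_0$ and $x(t_0)\in\X$.

\begin{problem}\longthmtitle{Stability under modulation}
Given a lower bound $d>0$ on the leak rates, determine the periodic modulations under which all LDS networks remain GES.
\end{problem}

\begin{theorem}\longthmtitle{Exact speed limit}\label{thm:main}
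Let $d>0$ and let $\tau$ be a periodic modulation. The following are equivalent:
\begin{enumerate}[(i)]
\item $\tau$ is $d$-admissible;
\item \eqref{eq:M} is GES for every LDS network, of any size, with $d_{\min}\ge d$;
\item for no such network does \eqref{eq:M} have a nonconstant periodic solution.
\end{enumerate}
\end{theorem}

For example, $\tau(t)=1+\epsilon\sin\omega t$, with $0<\epsilon<1$ and $\omega>0$, preserves the stability of all these networks exactly when $\epsilon\omega\le d$. Theorem~\ref{thm:suff} gives (i)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(iii) is immediate, and Theorem~\ref{thm:nec} gives (iii)$\Rightarrow$(i).

\section{Within the limit: global stability}
Throughout this section $A$ satisfies \eqref{eq:lds}, and $\|\cdot\|$ means $\|\cdot\|_\Lambda$. For $x\in\X$, write $z=x-x^\star$, $v=f_\tau(x)$, and $r=g(x)-v$. By \eqref{eq:med}, $v_i$ is the projection of $g_i$ onto an interval containing $0$, so $r_iv_i\ge0$. Define
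\[
E(x,\tau)=\max_{w:\,Dx+\tau w\in[0,1]^n}\Big(g(x)^\top\Lambda w-\tfrac12\|w\|^2\Big).
\]
The maximum is attained at $w=v$, and therefore
\begin{equation}\label{eq:E}
E=\tfrac12\|g\|^2-\tfrac12\|r\|^2=\tfrac12\|v\|^2+r^\top\Lambda v\le g^\top\Lambda v.
\end{equation}
This is a regularized gap function in the sense of Fukushima~\cite{MF}. For fixed $\tau$ it is a multiple of the Lyapunov function of~\cite{RBBC}, and the case $\dot\tau=0$ of \eqref{eq:balance} below is the dissipation identity proved there.

\begin{lemma}[Energy balance]\label{lem:energy}
The function $E$ is $C^1$, and the following hold.
\begin{enumerate}[(i)]
\item If $\tau$ is $C^1$, then along solutions of \eqref{eq:M} in $\X$,
\begin{equation}\label{eq:balance}
\dot E=v^\top\Lambda Av-\frac1\tau\sum_i\lambda_i(d_i+\dot\tau)\,r_iv_i.
\end{equation}
\item If $0<\alpha\le\min\{\mu,d_{\min}/\tau\}$, then on $\X$,
\begin{equation}\label{eq:coercive}
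E\ge\alpha\psi+\tfrac12\alpha\mu\|z\|^2.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The function
\[
r_i^2=\big(g_i-(1-d_ix_i)/\tau\big)_+^2+\big(g_i+d_ix_i/\tau\big)_-^2
\]
is $C^1$, hence so is $E$. Near a time at which $r_i\ne0$, we have $\tau v_i=\sigma-d_ix_i$ with a fixed $\sigma\in\{0,1\}$. Thus $\tau\dot v_i=-(d_i+\dot\tau)v_i$, and
\[
\tfrac{\mathrm d}{\mathrm dt}\tfrac12r_i^2=r_i\dot g_i+\tfrac1\tau(d_i+\dot\tau)r_iv_i.
\]
Both sides vanish when $r_i=0$. Since $\dot g=Av$, (i) follows from \eqref{eq:E}.

For (ii), the vector $w=-\alpha z$ is feasible, because $d_ix_i-\tau\alpha z_i$ lies between $d_ix_i$ and $d_ix_i^\star$. Inserting it and using $g(x)=g(x^\star)+Az$ gives $E\ge\alpha\psi+(\alpha\mu-\alpha^2/2)\|z\|^2$.
\end{proof}

The proof explains the limit. The speed of a saturated population does not grow if $\dot\tau\ge-d_i$, and a faster decrease of $\tau$ accelerates it.

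\begin{theorem}\longthmtitle{GES under admissible modulation}\label{thm:suff}
Let the network be LDS, and let $\tau$ be a $d_{\min}$-admissible modulation with values in $[\tau_-,\tau_+]\subset(0,\infty)$. Then $x^\star$ is GES for \eqref{eq:M}, with constants that depend only on the network and on $\tau_\pm$.
\end{theorem}
\begin{proof}
Mollification preserves the hypotheses on $\tau$, and by Gr\"onwall's inequality the corresponding solutions converge on bounded intervals. We may therefore assume that $\tau$ is $C^1$. Then \eqref{eq:balance} gives $\dot E\le-\mu\|v\|^2$.

Let $\alpha=\min\{\mu,d_{\min}/\tau_+\}$ and $a=\|A\|\ge\mu$. By \eqref{eq:E}, Young's inequality, and \eqref{eq:coercive},
\begin{align*}
\dot\psi=-(g-Az)^\top\Lambda v&\le-E+a\|z\|\|v\|\\
&\le-\tfrac12E+\tfrac{a^2}{\alpha\mu}\|v\|^2.
\end{align*}
Put $\epsilon=\alpha\mu^2/a^2\le\alpha$ and $U=E+\epsilon\psi$. By \eqref{eq:psi} and \eqref{eq:coercive}, $E\le U\le2E$, and so $\dot U\le-\frac\epsilon2E\le-\frac\epsilon4U$. Moreover, $E$ is Lipschitz on $\X\times[\tau_-,\tau_+]$ and vanishes at $x=x^\star$. Hence, for some $C_1$,
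\begin{equation}\label{eq:pre}
\|z(t)\|^2\le C_1\e^{-\epsilon(t-t_0)/4}\|z(t_0)\|.
\end{equation}

It remains to correct the power of $\|z(t_0)\|$. The preactivation $d_ix_i^\star+\tau g_i(x^\star)$ is either independent of $\tau$ or at distance at least $\tau_-|g_i(x^\star)|>0$ from $[0,1]$. Thus $z\mapsto f_\tau(x^\star+z)$ is positively homogeneous in a ball that does not depend on $\tau\in[\tau_-,\tau_+]$. Choose $\delta>0$ so small that $\X-x^\star$ agrees with a cone on $\{\|z\|\le\delta\}$ and that, by \eqref{eq:pre}, solutions with $\|z(t_0)\|\le\delta$ stay in this ball. Each such $z$ is a multiple of one with $\|z(t_0)\|=\delta$. Therefore
\[
\|z(t)\|^2\le(C_1/\delta)\,\e^{-\epsilon(t-t_0)/4}\|z(t_0)\|^2.
\]
For $\|z(t_0)\|>\delta$, this bound follows directly from \eqref{eq:pre}.
\end{proof}

Convergence persists if $\tau$ approaches either end of the family, provided that the slow time $\int\mathrm dt/\tau$ diverges.

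\begin{proposition}\longthmtitle{Modulations of unrestricted range}
Let the network be LDS, and let $\tau$ be a $C^1$ modulation with $\dot\tau\ge-d_{\min}$ and $\int_0^\infty\mathrm dt/\tau=\infty$. Then every solution in $\X$ converges to $x^\star$.
\end{proposition}
\begin{proof}
By \eqref{eq:balance}, $E$ is nonincreasing and $\int^\infty\|v\|^2\dd t<\infty$. Since $0\le E\le\|g\|\|v\|$, we get $E\to0$. Let $d=d_{\min}$ and $K=\tr\Lambda$, so that $\|v\|^2\le K/\tau^2$. By \eqref{eq:E} and \eqref{eq:balance},
\[
\tfrac{\mathrm d}{\mathrm dt}(\tau E)\le-dE+\tfrac12(d+\dot\tau)\|v\|^2.
\]
Hence $Y=\tau E+K/(2\tau)$ satisfies $\dot Y\le-\frac d\tau(Y-K/\tau)$.

Fix $N\ge d/\mu$. Along the times with $\tau\le N$, \eqref{eq:coercive} gives $z\to0$. At the other times, $\dot Y\le-\frac d\tau(Y-K/N)$ and $Y\ge\frac12d\mu\|z\|^2$. If $\tau>N$ eventually, then $\limsup Y\le K/N$. Otherwise, each sufficiently late excursion above $N$ begins with $Y=NE+K/(2N)\le K/N$ and keeps this bound. In both cases $\limsup\|z\|^2\le2K/(d\mu N)$, and $N$ is arbitrary.
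\end{proof}

\section{Beyond the limit: mode locking}
By \eqref{eq:balance}, a population injects energy if it saturates while $\dot\tau<-d_i$. This window may be short, and it may occur when $\tau$ is small and saturation is hard to reach. We therefore drive one population by a bank of weakly damped oscillators, whose phases combine into a pulse that saturates it only in the window. The saturation must in turn replenish every oscillator. The arrangement resembles active mode locking in lasers~\cite{HH}.

We use two reductions. The first is a scaling symmetry: if $x(t)$ solves \eqref{eq:M} for the data $(A,u,\tau)$, then, for $\omega>0$ and the same $D$,
\begin{equation}\label{eq:scaling}
x(\omega t)\ \text{ solves it for }\ \big(\omega A,\ \omega u,\ \tau(\omega t)/\omega\big).
\end{equation}
This preserves LDS and the slopes of $\tau$. The second reduces the task to a system with a single rectifier.

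\begin{lemma}[One rectifier suffices]\label{lem:embed}
Let $\tau$ be a periodic modulation, let $d,\beta>0$, and let $z$ be a periodic solution of
\begin{equation}\label{eq:one}
\dot z=Az+\tfrac1\tau\big(\beta+dz_1+\tau(Az)_1\big)_-\,e_1.
\end{equation}
Let $D\in\mathbb D^n_+$ have $d_1=d$. For small $\delta>0$, put $d_1x_1^\star=\delta\beta$, $d_ix^\star_i=\frac12$ for $i>1$, and $u=-Ax^\star$. Then $x=x^\star+\delta z$ solves \eqref{eq:M}.
\end{lemma}
\begin{proof}
For small $\delta$, the preactivations with $i>1$ stay in $(0,1)$, so $f_{\tau,i}(x)=\delta(Az)_i$. The first preactivation is $\delta(\beta+dz_1+\tau(Az)_1)<1$. The identity $(a)_+=a+(a)_-$ then gives $f_{\tau,1}(x)=\delta\dot z_1$.
\end{proof}

\begin{lemma}[Placing the pulse]\label{lem:pulse}
Let $\tau$ be a $2\pi$-periodic modulation that is not $d$-admissible. After a translation of time, there are $m\ge1$, $\beta_0>0$, and a compact interval $J\subset(-\pi/m,0)$ such that
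\[
h(t)=\sum_{k=1}^m\Big(d\,\frac{\sin kt}{k}+\tau(t)\cos kt\Big)
\]
satisfies $h\le\beta_0$ on $[-\pi,\pi]\setminus J$ and $\operatorname{ess\,sup}h>\beta_0$.
\end{lemma}
\begin{proof}
There are $t_1<t_2$ and $\gamma>d$ with $\tau(t_1)+\gamma t_1>\tau(t_2)+\gamma t_2$. The upper semicontinuous function $\tau(t)+\gamma t$ attains its maximum over $[t_1,t_2]$ at some $t_0<t_2$. Let $\tau_0=\tau(t_0)$. For large $m$, put $\sigma=m^{-3}$ and translate time so that $t_0=-\sigma$. Then, for some $\delta\in(0,\pi)$ independent of $m$,
\begin{align*}
\tau(t)&\le\tau_0-\gamma(t+\sigma)&&\text{on }[-\sigma,\delta],\\
\tau(t)&\le\tfrac32\tau_0&&\text{on }[-\delta,\delta].
\end{align*}
Write $h=dP+\tau\dot P$ with $P(t)=\sum_{k\le m}k^{-1}\sin kt$. For $|t|\le\pi$ we have $|P(t)|\le\min\{m|t|,1+\log m\}$ and
\[
m\big(1-\tfrac12m^2t^2\big)\le\dot P(t)\le\min\big\{m,\tfrac{\pi}{2|t|}\big\},
\]
where the last bound comes from the closed form of the Dirichlet kernel. Set $h_*=m(\tau_0-\gamma\sigma)$. For large $m$,
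\[
h(-\sigma)\ge m\tau_0-m\sigma\big(d+\tfrac{\tau_0}{2m}\big)>h_*>0.
\]
For large $m$ we also have the following upper bounds:
\begin{itemize}
\item on $[0,\delta]$, $h\le dmt+m(\tau_0-\gamma(t+\sigma))\le h_*$;
\item on $[-\sigma,0]$, $P\le0$ and so $h\le h_*+m\gamma|t|$;
\item on $[-\delta,-3/m]$, $h\le d(1+\log m)+\frac\pi4\tau_0m\le h_*$;
\item for $\delta\le|t|\le\pi$, $h\le d(1+\log m)+\frac{\pi}{2\delta}\sup\tau\le h_*$.
\end{itemize}
Take $\beta_0\in(h_*,h(-\sigma))$ and $J=[-3/m,-c]$ with $c>0$ small. Then $h\le\beta_0$ outside $J$. Since $h(-\sigma)$ is a one-sided limit of $h$, the essential supremum exceeds $\beta_0$.
\end{proof}

All of $\sin t,\dots,\sin mt$ are negative on $J$. This is what allows one pulse to feed all $m$ oscillators.

\begin{theorem}\longthmtitle{Every periodic violation sustains an oscillation}\label{thm:nec}
Let $\tau$ be a $T$-periodic modulation that is not $d$-admissible. There is an $m$ with the following property. For every $n\ge2m$ and every $D\in\mathbb D_+^n$ with $d_{\min}=d$, there are $u\in\R^n$ and a normal matrix $A$ with $A+A^\top\prec0$ such that \eqref{eq:M} has a nonconstant $T$-periodic solution in $\X$.
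\end{theorem}
\begin{proof}
Assume $d_1=d$ and, by \eqref{eq:scaling}, $T=2\pi$. Take $m,J,\beta_0,h$ from Lemma~\ref{lem:pulse}. Let $\mc C$ be the closed convex set of all $b\in L^1(\R/2\pi\mathbb Z)$ with $b\ge0$, $b=0$ outside $J$, and $\hat b_0=1$. Let $\eta>0$ be small. All $O(\eta)$ terms below are uniform in $t$ and in $b\in\mc C$.

\emph{Step 1: tuning the oscillators to a pulse.} For $b\in\mc C$ and $1\le k\le m$, put $p_k=\ii k(1+\eta\hat b_k)$. Then
\[
\re p_k=\frac{k\eta}{2\pi}\int_Jb(t)\sin kt\dd t<0,
\]
and in particular $\hat b_k\neq0$. The equation $\dot w_k=p_kw_k+\eta b$ has the unique $2\pi$-periodic solution
\begin{equation}\label{eq:wk}
w_k(t)=\frac{\eta}{1-\e^{2\pi p_k}}\int_0^{2\pi}\e^{p_k\theta}b(t-\theta)\dd\theta.
\end{equation}
The function $\xi=\e^{-\ii kt}w_k$ satisfies $\dot\xi=\ii k\eta\hat b_k\xi+\eta b\,\e^{-\ii kt}$. Integration over a period shows that $\xi$ has mean $\ii/k$. Hence
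\[
\|\xi-\ii/k\|_\infty\le\int_0^{2\pi}|\dot\xi|\dd t\le2\pi\eta\,(k\|\xi\|_\infty+1).
\]
It follows that $w_k=(\ii/k)\e^{\ii kt}+O(\eta)$, and so
\[
h_b:=-\sum_{k=1}^m\re\big((d+\tau p_k)w_k\big)=h+O(\eta).
\]

\emph{Step 2: a self-consistent pulse.} Let $\beta=\beta(b)$ be the unique number for which
\[
\mc T(b):=\frac{(h_b-\beta)_+}{m\eta\,\tau}
\]
has mean one. Fix $\beta_1\in(\beta_0,\operatorname{ess\,sup}h)$. As $\eta\to0$, the mean of $(h_b-\beta_1)_+/\tau$ stays bounded away from zero. For small $\eta$ we therefore have $\beta>\beta_1>0$, while $h_b<\beta_1$ outside $J$. Fix such an $\eta$. Then $\mc T$ maps $\mc C$ into itself.

By \eqref{eq:wk}, the map $b\mapsto h_b$ is continuous from $L^1$ to $L^\infty$. Also, $|\beta(b)-\beta(b')|\le\|h_b-h_{b'}\|_\infty$. Thus $\mc T$ is continuous. The $w_k$ are bounded in $W^{1,1}$, which embeds compactly in $L^1$, and the numbers $p_k,\beta$ are bounded. Thus $\mc T(\mc C)$ is relatively compact. Schauder's fixed-point theorem gives $b\in\mc C$ with $\mc T(b)=b$.

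\emph{Step 3: the network.} Give $\mathbb C^m$ the real inner product $\langle w,w'\rangle=m\re(w^*w')$. Then $\mathbf 1/m$ is a unit vector and $\langle\mathbf 1/m,w\rangle=\sum_k\re w_k$. Choose a real orthonormal basis that begins with this vector. Let $z\in\R^{2m}$ and $A$ represent $(w_k)$ and $\diag(p_k)$ in this basis. Then $A$ is normal, $A+A^\top\prec0$, and
\[
\dot z=Az+m\eta b\,e_1,\qquad h_b=-dz_1-\tau(Az)_1.
\]
Since $b=\mc T(b)$, the function $z$ solves \eqref{eq:one}. It is nonconstant because the first Fourier coefficient of $w_1$ is $\ii$. If $n>2m$, append the block $-I$ to $A$ and zeros to $z$. Lemma~\ref{lem:embed} completes the proof.
\end{proof}

\section{Two populations: an attracting oscillation}
If we may choose the waveform, two populations suffice, and the oscillation attracts an open set of states.

\begin{theorem}\longthmtitle{Sharpness in the plane}\label{thm:plane}
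Let $D\in\mathbb D_+^2$, $d=d_{\min}$, and $\gamma>d$. There are a periodic modulation with Lipschitz constant less than $\gamma$, an input $u$, and $\omega\ne0$ such that \eqref{eq:M} with
\[
A=\begin{bmatrix}-d&-\omega\\ \omega&-d\end{bmatrix}\in\LDS
\]
has a nonconstant, locally exponentially stable periodic solution in the interior of $\X$.
\end{theorem}
\begin{proof}
Assume $d_1=d$. We perturb a circular orbit that grazes the threshold along a whole interval.

\emph{Step 1: the waveform.} Let $X_0=2+\cos t$. On $(0,\pi)$, the function
\[
c_0=-dX_0/\dot X_0=\tfrac d2\big(3\cot\tfrac t2+\tan\tfrac t2\big)
\]
is strictly convex, with $c_0(\frac\pi2)=2d$ and $\dot c_0(\frac\pi2)=-d$. Choose $\ell\in(0,\frac\pi2)$ so that $|\dot c_0|<\gamma$ on $J=[\frac\pi2-\ell,\frac\pi2]$. Let $\tau_0$ equal $c_0$ on $J$. Extend it to $[0,\pi]$ by the tangent lines at the ends of $J$, and then to an even $2\pi$-periodic function. Then $\tau_0\ge(2-\frac\pi2)d>0$, and its Lipschitz constant is less than $\gamma$. The function $dX_0+\tau_0\dot X_0$ vanishes on $J$. It is positive on the rest of the period, by strict convexity on $(0,\pi)$ and because $\dot X_0\ge0$ on $[\pi,2\pi]$.

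\emph{Step 2: the orbit.} Let $b\ge0$ be smooth, $2\pi$-periodic, and positive exactly on the interior of $J$. For small $\eta>0$, put $p=\ii-\eta\hat b_1$. Then $\re p<0$, since $\cos t>0$ inside $J$. The function
\[
w(t)=\e^{\ii t}+\eta\sum_{j\ne1}\frac{\hat b_j}{\ii j-p}\,\e^{\ii jt}
\]
solves $\dot w=pw+\eta b$ and tends to $\e^{\ii t}$ in $C^2$ as $\eta\to0$. Identify $w$ with $z\in\R^2$, and let $A$ be multiplication by $p$.

Let $\chi$ be a smooth cutoff, compactly supported in $(0,\pi)$ and equal to one on a neighborhood $N$ of $J$. Put $X=2+z_1$, let $c_\eta=-dX/\dot X$ on the support of $\chi$, and define the periodic function $\tau=\tau_0+\chi(c_\eta-c_0)$. For small $\eta$, it is positive and has Lipschitz constant less than $\gamma$.

Consider $\zeta=dX+\tau\dot X$. On $N$ it equals $(c_0-\tau_0)|\dot X|$, and outside $N$ it is positive for small $\eta$ by Step~1. So $\zeta=0$ on $J$ and $\zeta>0$ elsewhere. Consequently,
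\begin{equation}\label{eq:preact}
2d+dz_1+\tau(Az)_1=\zeta-\tau\eta b
\end{equation}
has negative part $\tau\eta b$, and $z$ solves \eqref{eq:one} with $\beta=2d$. Lemma~\ref{lem:embed} gives a periodic solution of \eqref{eq:M}. It is interior for small $\delta$, because $X>0$.

\emph{Step 3: stability.} The function \eqref{eq:preact} vanishes only at the ends of $J$. A solution starting at distance $\epsilon$ from the periodic one stays within $O(\epsilon)$ of it for a period. It uses the same affine piece of the field outside a set of times of measure $o(1)$. The period map is therefore differentiable at the periodic solution, and its derivative is given by the variational equation. The matrix of that equation is $A$, with the first row replaced by $(-d/\tau,0)$ on $J$.

As $\eta\to0$, the variational equation becomes a unit-speed rotation outside $J$. On $J$ it becomes $\dot\xi_1=(\dot X_0/X_0)\xi_1$, $\dot\xi_2=\xi_1$. The monodromy matrix based at $\frac\pi2-\ell$ thus tends to
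\[
\Phi=\begin{bmatrix}\cos\ell&\sin\ell\\-\sin\ell&\cos\ell\end{bmatrix}
\begin{bmatrix}\frac{2}{2+\sin\ell}&0\\[2pt] \frac{2\ell+1-\cos\ell}{2+\sin\ell}&1\end{bmatrix}.
\]
We have $0<\det\Phi<1$, $\tr\Phi>0$, and
\[
1+\det\Phi-\tr\Phi=\frac{2\sin\ell\,\big(2\tan\frac\ell2-\ell\big)}{2+\sin\ell}>0.
\]
Hence both eigenvalues of $\Phi$ lie in the open unit disk, and the same holds for the monodromy matrix when $\eta$ is small. This proves local exponential stability. Finally, apply \eqref{eq:scaling} with the factor $d/|\re p|$.
\end{proof}

For $D=dI$, this network has $W=[0,\,-\omega;\ \omega,\,0]$, the excitatory--inhibitory form used in the Lyapunov experiments of~\cite{source}. The next result shows that the use of two different certificates there cannot be avoided in general. Recall that the directional derivative of a Clarke-regular function is sublinear in the direction. Both certificates of~\cite{source} are regular.

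\begin{corollary}\longthmtitle{No common Lyapunov function}
For the LDS network just constructed, let $\Omega$ be the set of interior points of $\X$ with $g_1g_2\ne0$.
\begin{enumerate}[(i)]
\item No locally Lipschitz function has a negative upper directional derivative on $\Omega$ along every $f_\tau$.
\item No locally Lipschitz, regular function has a negative directional derivative on $\Omega$ along both limit fields $g$ and $F_\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Up to scaling, $g$ equals $pw$ along the periodic solution, and $pw$ is $C^1$-close to $\ii\e^{\ii t}$. So this solution lies in $\Omega$ except at finitely many times per period. A function as in (i) would strictly decrease over a period, which is impossible.

On $\Omega$, the vectors $g$, $F_\infty$, and $f_\tau$ lie in the same open quadrant, and $|f_{\tau,i}|=\min\{|g_i|,|F_{\infty,i}|/\tau\}$. Thus $|f_{\tau,1}/f_{\tau,2}|$ lies between $|g_1/g_2|$ and $|F_{\infty,1}/F_{\infty,2}|$, so $f_\tau$ is a nonzero, nonnegative combination of $g$ and $F_\infty$. By sublinearity, (ii) follows from (i).
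\end{proof}

\section{Weak coupling: no dimension-free margin}
The preceding networks are nearly lossless, so one might expect a large stability margin to make the speed limit unnecessary. For $D=I$, the condition $\|W\|_2<1$ implies LDS with $\Lambda=I$. We show that no smaller bound on $\|W\|_2$ protects networks of all sizes.

\begin{theorem}\longthmtitle{Oscillation under arbitrarily weak coupling}\label{thm:weak}
For every $L\ge2$ there is a network with $n=2L$, $D=I$, and
\[
\|W\|_2\le5(\log L)^{-1/3}
\]
that has a nonconstant periodic solution under a periodic modulation alternating between $\tau=1$ and one larger value.
\end{theorem}

While $\tau$ is large, $L$ populations will fall one after another, and a second layer will record the peaks of an orthogonal transform of their activity. These peaks gain a factor of order $\log L$. This is the classical growth of maximal partial sums and of triangular truncation~\cite{KP}, which also underlies worst cases of successive overrelaxation~\cite{PO}.

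We first set up the construction. Define $B\in\R^{(L-1)\times L}$ by $(B\xi)_i=\xi_{i+1}-\xi_i$, and let $G=(BB^\top)^{-1/2}$ and $H=GB$. Then $\|H\|_2=1$ and $H\mathbf 1=0$. The eigenvalues of $BB^\top$ are $4\sin^2\frac{j\pi}{2L}$ for $1\le j<L$, so
\begin{equation}\label{eq:trace}
\frac{\tr G}{L-1}\ge\frac1\pi\sum_{j=1}^{L-1}\frac1j\ge\frac{\log L}{\pi}.
\end{equation}
For $\xi\in\R^L$, $y\in\R^{L-1}$, $q\in\R$, and $\varepsilon>0$, consider
\begin{equation}\label{eq:lin}
\dot\xi=q\mathbf 1-\xi,\qquad\dot y=\varepsilon H\xi-y,\qquad\dot q=\bar y-q.
\end{equation}
With $Z=(\xi,y,-q)$, write this as $\dot Z=(W_0-I)Z$. Its rectified version is
\begin{equation}\label{eq:rect}
\dot Z_j=\max\big\{((W_0-I)Z)_j,\ -(c_j+Z_j)/\tau\big\}.
\end{equation}
Given a large $R$, set $c_j=R^{L+3-k}$ for the coordinate $\xi_k$, and $c_j=R$ for all other coordinates. One period of $\tau$ consists of a \emph{slow phase}, with $\tau=R^{L+3}$ for a time $T=R^{L+1}$, followed by a \emph{reset}, with $\tau=1$ for two time units.

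Given initial values $(\xi,y,q)$, let $\xi^{(j)}$ be $\xi$ with its first $j$ entries replaced by $\bar y$. Define the peaks
\[
M_i(\xi,\bar y)=\max_{0\le j\le L}(H\xi^{(j)})_i.
\]
The following lemma is proved in the Appendix.

\begin{lemma}[Slow phase]\label{lem:slow}
Let $(\xi,y,q,\varepsilon)$ range over a compact set on which $\varepsilon>0$, $\xi_k>q>\bar y$ for all $k$, and $y_i>\varepsilon(H\xi)_i$ for all $i$. As $R\to\infty$, the time-$T$ map of the slow phase converges uniformly to
\[
\xi\mapsto\bar y\mathbf 1,\qquad y_i\mapsto\max\{y_i,\varepsilon M_i\},\qquad q\mapsto\bar y.
\]
\end{lemma}

\smallskip
\noindent\emph{Proof of Theorem~\ref{thm:weak}:}
Let $\vartheta=\e^{-2}$, $\xi^\circ=(2+3\vartheta)\mathbf 1$, $q^\circ=2+\vartheta$, and $M^\circ=M(\xi^\circ,1)$. For these data, $B\xi^{(i)}=(1+3\vartheta)e_i$ when $1\le i<L$, so $M_i^\circ\ge G_{ii}>0$. Put $y^\circ=M^\circ/\bar M^\circ$ and $\varepsilon^\circ=\e^2/\bar M^\circ$. By \eqref{eq:trace}, $\varepsilon^\circ\le\pi\e^2/\log L$. Let $\mc K$ be the compact convex set of all $(\xi,y,q,\varepsilon)$ with
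\begin{gather*}
\|\xi-\xi^\circ\|_\infty\le\eta,\qquad|q-q^\circ|\le\eta,\qquad|\bar y-1|\le\eta,\\
\tfrac12y^\circ\le y\le2y^\circ,\qquad\tfrac12\varepsilon^\circ\le\varepsilon\le2\varepsilon^\circ.
\end{gather*}
For small $\eta>0$, Lemma~\ref{lem:slow} applies on $\mc K$. Moreover, $\varepsilon M_i>y_i$ there, because $\frac12\varepsilon^\circ M_i^\circ=\frac12\e^2y_i^\circ>2y_i^\circ$.

For large $R$, define a continuous map $\Psi_R$ on $\mc K$ as follows. Run the slow phase, and multiply $y(T)$ by $\varrho=\e^2/\bar y(T)$. Then run \eqref{eq:lin} for two time units, and finally replace $\varepsilon$ by $\varrho\varepsilon$. The subspace $\xi\in\R\mathbf 1$ is invariant under \eqref{eq:lin}, and $H\xi=0$ on it. Solving \eqref{eq:lin} there shows that $\Psi_R$ converges uniformly to
\[
\Psi(\xi,y,q,\varepsilon)=\Big((2+3\vartheta\bar y)\mathbf 1,\ \frac M{\bar M},\ 2+\vartheta\bar y,\ \frac{\e^2}{\bar M}\Big).
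\]
Since $3\vartheta<1$ and $M$ is continuous in $(\xi,\bar y)$, the map $\Psi$ sends $\mc K$ into its interior when $\eta$ is small. For large $R$, Brouwer's theorem therefore gives a fixed point of $\Psi_R$. The last coordinate forces $\varrho=1$ at this point. During the reset, $Z$ is bounded independently of $R$ while $c_j\ge R$, so \eqref{eq:rect} agrees with \eqref{eq:lin}. We have found a periodic solution of \eqref{eq:rect}. It is nonconstant, because $\bar y$ rises from about $1$ to $\e^2$.

The matrix $W_0$ has three nonzero blocks, arranged in a cycle, with norms $\sqrt L$, $\varepsilon$, and $1/\sqrt{L-1}$. Choose $S\in\mathbb D_+^{2L}$, constant on each layer, so that the blocks of $W=SW_0S^{-1}$ have equal norms. Then
\[
\|W\|_2^3=\varepsilon\sqrt{L/(L-1)}\le4\varepsilon^\circ\le125/\log L.
\]
Put $x=\delta S(c+Z)$ and $u=-\delta(W-I)Sc$. For small $\delta>0$ all preactivations stay below one, so \eqref{eq:med} and \eqref{eq:rect} show that $x$ solves \eqref{eq:M}.\hfill$\blacksquare$

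\section{Discussion}
In the slow time $s=\int\mathrm dt/\tau$, the modulated network reads $x'=-Dx+[Dx+\tau g(x)]_0^1$. Here the leaks are fixed and $\tau$ is a gain on the net drive $g$. Since $\dot\tau=\tau'/\tau$, the limit becomes $\tau'\ge-d_{\min}\tau$. Suppose that the gain is set by a modulator that is released at a rate $\nu\ge0$ and cleared at a rate $\gamma$, so that $\tau'=-\gamma\tau+\nu$. If $\gamma\le d_{\min}$, no release pattern that keeps $\tau$ in a compact subset of $(0,\infty)$ can prevent an LDS network from converging. This includes release that depends on the activity, because Theorem~\ref{thm:suff} applies to each resulting signal. If $\gamma>d_{\min}$, Theorem~\ref{thm:plane} gives a two-population network and a periodic release pattern with an attracting oscillation.

For $D=dI$, formula \eqref{eq:med} is the barrier-function filter that keeps $\dot x=g(x)$ in the box $\X$, with gain $\alpha=d/\tau$. In these terms the exact condition is $\dot\alpha\le\alpha^2$.

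In all of our LDS counterexamples the equilibrium is interior, and the dynamics near it are $\dot x=g(x)$. It therefore remains locally exponentially stable, and linearization cannot detect the loss of global stability. None of the examples uses the upper threshold, so they also apply to unbounded rectifiers.

The results have limitations. We do not prove that the oscillations of Theorems~\ref{thm:nec} and~\ref{thm:weak} are attracting, and the latter uses a very large value of $\tau$. Necessity is proved for periodic signals and for the class of all LDS networks. A particular network may tolerate faster modulation.

\section{Conclusions}
A periodic modulation of the $\tau$-LTN family preserves global stability of all LDS networks with leak rates at least $d$ exactly when $\tau$ never falls faster than at rate $d$. The constant is sharp already for two populations, and no dimension-free bound on the spectral norm of the coupling can take its place. Two quantitative questions remain open. The first is the smallest network in which a given inadmissible signal sustains an oscillation. The second is the largest bound on $\|W\|_2$ that protects all $n$-population networks with $D=I$ from every periodic modulation, which by Theorem~\ref{thm:weak} is $O((\log n)^{-1/3})$.

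\appendices
\section{Proof of Lemma~\ref{lem:slow}}
Denote the initial values by $\xi^0,y^0,q^0$, and put $a=\bar y^0$. Fix $C$ that exceeds by one all absolute values of the initial coordinates and of $\varepsilon M_i$ on the compact set. We argue up to the first time at which $\|Z\|_\infty=C$. The bounds below show that, for large $R$, this does not happen on $[0,T]$. All $o(1)$ terms are uniform in time and in the data. The equations are
\begin{align*}
\dot\xi_k&=\max\{q-\xi_k,\,-\alpha_k\},\\
\dot y_i&=\max\{\varepsilon(H\xi)_i-y_i,\,-\beta_i\},\\
\dot q&=\min\{\bar y-q,\,\beta_0\},
\end{align*}
where $\alpha_k=R^{-k}(1+o(1))$ and $\beta_i=R^{-L-2}(1+o(1))$ for $0\le i<L$.

Since $\beta_iT=O(1/R)$, each $y_i$ can lose only $o(1)$ over any subinterval of $[0,T]$, and $q$ can gain only $o(1)$. Also, $q$ decreases only when $q>\bar y\ge a-o(1)$. Thus $a-o(1)\le q\le q^0+o(1)$ throughout.

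On $[0,R^{1/2}]$ we have $\xi_k\ge\xi_k^0-o(1)>q$, so $\xi_k$ decreases and $\xi=\xi^0+o(1)$. Then $y_i>\varepsilon(H\xi)_i$, so $y_i$ decreases and $y=y^0+o(1)$. The inequality $\dot q\le\bar y-q$ gives $q(R^{1/2})\le a+o(1)$. Hence $|q-a|\le\sigma$ on $[R^{1/2},T]$, for some $\sigma=o(1)$.

On $[R^{1/2},T]$, the band $|\xi_k-a|\le\sigma+2/R$ is forward invariant, and $\dot\xi_k=-\alpha_k$ above it. Therefore, on all of $[0,T]$,
\[
\xi_k(t)=\max\{a,\ \xi_k^0-tR^{-k}\}+o(1).
\]
So $\xi(t)$ stays within $o(1)$ of the polygonal path through $\xi^{(0)},\dots,\xi^{(L)}$. Moreover, $\xi(t)=\xi^{(j)}+o(1)$ on $J_j=[R^{j+1/2},2R^{j+1/2}]$ for $0\le j\le L$.

It follows that $\varepsilon(H\xi)_i\le\varepsilon M_i+o(1)$. Since $y_i$ increases only when it is below $\varepsilon(H\xi)_i$, we get $y_i\le\max\{y_i^0,\varepsilon M_i\}+o(1)$. Conversely, $\dot y_i\ge\varepsilon(H\xi)_i-y_i$ gives $y_i\ge\varepsilon(H\xi^{(j)})_i-o(1)$ at the end of each $J_j$. Because $y_i$ loses only $o(1)$ over any subinterval, $y_i(T)\ge\max\{y_i^0,\varepsilon M_i\}-o(1)$.\hfill$\blacksquare$

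\end{document}
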